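# Rate-Optimal Confidence Intervals for Welfare Bounds at a Selected Dynamic Treatment Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who picks a dynamic treatment regime by maximizing an estimated lower bound on welfare needs a confidence interval for the bounds of the regime she picked. We determine how short such an interval can be. Treatments and outcomes are binary over $T$ periods, giving $K=2^{2^T-1}$ regimes. Coverage is unconditional, the sample size $n$ tends to infinity first, and we track the dependence on large $T$. For Manski bounds with no instrument, or with an instrument taking a fixed number of values, the minimax excess length has exact order $T^{1/4}/\sqrt n$, that is, $(\log\log K)^{1/4}/\sqrt n$. The conditional, projection and hybrid intervals of Han and McCloskey need order $2^{T/2}/\sqrt n$ or more. For the tighter lower bound that intersects trajectory by trajectory, with a binary instrument in every period, the minimax order is $2^T\sqrt{T/n}$, and their projection interval attains it.

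## 1 Introduction

When the same data are used to choose a policy and to evaluate it, the evaluation is too favorable. Han and McCloskey (2024, HM henceforth) study this problem when welfare is only partially identified. Building on Lee et al. (2016) and Andrews et al. (2024), they construct conditional, projection and hybrid confidence intervals (CIs) for the welfare bounds of the chosen policy. Their leading example is the maximin choice among eight two-period treatment regimes. Their coverage theory applies to any fixed number of periods $T$, but the number of regimes is doubly exponential in $T$. How much length must a valid CI then give up?

This paper answers that question for binary treatments and outcomes, maximin selection and unconditional coverage. Our criterion is the worst-case expected length in excess of the population bounds, multiplied by $\sqrt n$, in the limit $n\to\infty$. Its order for large $T$ is as follows.

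| Welfare bounds | Best possible | HM intervals |
|---|---|---|
| Manski bounds, fixed number of instrument values | $T^{1/4}$ | at least $2^{T/2}$ (all three) |
| Trajectory-wise lower bound, binary instrument in every period | $2^T\sqrt T$ | $2^T\sqrt T$ (projection) |

The first row is our main result. The hybrid and projection CIs can be improved by an exponential factor under the same coverage requirement, without splitting the sample or altering the selected regime. The second row shows that no improvement in order is available for the $T$-period version of the lower bound and instruments in HM's application. Without instruments, the two lower bounds coincide and the first row applies.

The closest earlier work concerns separable decisions. Chen et al. (2025) combine the identity of Stein (1981) with a sinc kernel to estimate the expected welfare of $m$ independent threshold decisions. They obtain mean squared error of order $\sqrt{\log m}/m$ and show that it is minimax; see Kim (2014) for the related rate in normal mixtures. The exponent $1/4$ and our two-sided kernel correction come from that setting, and our first lower bound is an adaptation of it. Gupta et al. (2021) debias more general optimization problems under stability or weak-coupling conditions. Backward induction, however, has $T$ nested layers, and one early decision switches exponentially many later ones on or off. Our main contribution is to show that this nesting costs only a constant factor, whatever its depth. The lower bound in the second row uses moment matching as in Lepski et al. (1999) and Cai and Low (2011).

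Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025) show that certain conditional coverage requirements lead to infinite expected length. Our lower bounds need only unconditional coverage. For point-identified dynamic regimes, Chakraborty et al. (2014) study inference on the value of an estimated regime and Chen et al. (2023) on the optimal value. Han (2024) and Alvarez and Ferrando (2026) study bounds under partial identification. We know of no earlier result giving the optimal dependence on the horizon for inference at the selected regime.

Section 2 sets out the model and the criterion. Section 3 explains the ideas informally. Section 4 constructs our CI, and Section 5 gives the lower bounds and the comparison with HM. Appendix A contains all proofs. We have not optimized constants, and we make no claim about performance at small $T$ or at a given sample size.

## 2 Framework: Dynamic Treatment Regimes over $T$ Periods

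Let $T\ge2$. We observe $n$ independent copies of an instrument $Z\in\{1,\dots,Q\}$ and a trajectory $(D_1,Y_1,\dots,D_T,Y_T)\in\{0,1\}^{2T}$ of treatments and outcomes. The case $Q=1$ means that there is no instrument. Write $p_z$ for the law of the trajectory given $Z=z$ and $\widehat p_z$ for its empirical counterpart.

A regime $\delta$ assigns treatment $\delta_t(y_1,\dots,y_{t-1})$ in period $t$. There are $K=2^{2^T-1}$ regimes, and welfare is $W(\delta)=\mathbb E[Y_T(\delta)]$. Let $A_\delta$ be the set of trajectories that agree with $\delta$ and end in $y_T=1$. Define $\bar A_\delta$ likewise with $y_T=0$. Each set has $m=2^{T-1}$ elements.

**Assumption 2.1.** *The distribution of the data belongs to the class $\mathcal P$ in which $Z$ is independent of the counterfactual outcomes, $\mathbb P(Z=z)\ge1/(2Q)$, and $p_z(s)\ge\varepsilon$ for all $z$ and all trajectories $s$.*

Here $\varepsilon\in(0,4^{-T-1}]$ is fixed, and none of our constants depends on it. Under this assumption $L(\delta)\le L^{\#}(\delta)\le W(\delta)\le U(\delta)$, where

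$$
L(\delta)=\max_z p_z(A_\delta),\qquad U(\delta)=\min_z\{1-p_z(\bar A_\delta)\},\qquad L^{\#}(\delta)=\sum_{s\in A_\delta}\max_z p_z(s).
$$

The pair $(L,U)$ consists of the Manski (1990) bounds applied to the regime as a whole, as in Section 3 and Appendix A.2 of HM. The trajectory-wise bound $L^\#$ is the one in their Section 5.1, where $T=2$ and $Q=4$. We work with $(L,U)$ until Section 5.3.

Let $\widehat\delta_z$ maximize $\widehat p_z(A_\delta)$, and let $\widehat z$ maximize $\widehat p_z(A_{\widehat\delta_z})$, with ties broken by a fixed rule. The maximin regime is $\widehat\delta=\widehat\delta_{\widehat z}$. Fix $\alpha\in(0,1/2)$.

**Definition 2.1.** *A sequence of CIs $[\widehat l,\widehat u]$ is valid if*

$$
\liminf_{n\to\infty}\inf_{\mathbb P\in\mathcal P}\mathbb P\big(\widehat l\le L(\widehat\delta),\ U(\widehat\delta)\le\widehat u\big)\ge1-\alpha .
$$

*Its excess length is*

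$$
\mathcal R=\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P}\sqrt n\,\mathbb E\big[(L(\widehat\delta)-\widehat l)_++(\widehat u-U(\widehat\delta))_+\big].
$$

## 3 Where the Length Comes From: An Illustration

This section is informal and is not used in the proofs.

### 3.1 Why Are the Existing Intervals Long?

Suppose that only the $m$ last-period decisions are close calls. In units of $n^{-1/2}$, each contributes a winner's curse of order $m^{-1/2}$, so the total can reach order $\sqrt m$. Projection allows for the largest possible total. The conditional and hybrid CIs depend on the closest of the $m$ comparisons, which says little about the other comparisons.

The total can instead be estimated. If $x$ is standard normal with density $\phi$, then

$$
\mathbb E[x\,1\{x<t\}]=-\phi(t),\qquad \mathbb E\,k(t-x)=(k*\phi)(t). \tag{3.1}
$$

Applying a kernel with $k*\phi\approx\phi$ to each observed gap therefore removes the bias. The approximation error must be exponentially small in $T$, so the kernel must pass frequencies up to order $\sqrt T$. Its variance is then of order $\sqrt T$.

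### 3.2 What Changes When Decisions Are Nested?

When early decisions are also close, whether a late decision matters depends on its own noise. The corrections are then neither centered nor uncorrelated.

We use the fact that the noise in the selected regime equals the total noise minus the noise in the rejected branches. As long as a branch stays rejected, its data affect no other decision of the selected regime. A kernel supported on the rejected side of each comparison therefore produces almost uncorrelated errors. Our one-sided kernel has too much variance to be used throughout, so we use it only where it rarely matters. Elsewhere we use a two-sided kernel, and we interpolate continuously between the two.

## 4 Construction and Validity of the Confidence Interval

### 4.1 Two Kernels

**Lemma 4.1.** *There are absolute constants $c,C>0$ and, for every $r\ge1$, continuously differentiable functions $k_1,k_2$ vanishing at infinity, with $k_1=0$ on $(-\infty,0]$, such that for $j=1,2$*

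$$
\|k_j*\phi-\phi\|_\infty\le Ce^{-cr},\qquad \|k_j\|_1\le C,\qquad \sup_x|xk_2(x)|\le C,
$$

$$
\|k_1\|_2^2+\|k_1'\|_1\le Cr^{7/4},\qquad \|k_2\|_2^2+\|k_2'\|_1\le Cr^{1/2},\qquad \int|xk_2(x)|\,dx\le Cr^{-1/2}.
$$

We take $r=C_0T$ for a sufficiently large absolute constant $C_0$, and set $\eta=r^{-11/8}$.

### 4.2 Correcting Backward Induction

Consider one instrument value, with $N$ observations from $p$, and suppress $z$. Arrange the trajectories ending in $y_T=1$ as the leaves of a tree. The *decision nodes* are the histories $(d_1,y_1,\dots,d_t,y_t)$ with $0\le t<T$. Each has two children, called *outcome nodes*, obtained by appending a treatment. Write $u\prec w$ if $u$ lies strictly below $w$.

Let $\lambda_v$ be the total probability of the leaves under a node $v$. Let $M_v$ be its backward-induction value: $p(s)$ at a leaf $s$, the sum over children at an outcome node, and the maximum over children at a decision node. Hats denote sample versions. Backward induction on $\widehat M$ produces $\widehat\delta$.

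At a decision node $u$, let $b(u)$ be the child with the smaller $\lambda$, let $a(u)$ be the other child, and put $\ell_u=\lambda_{b(u)}$. Call $u$ *major* if

$$
\ell_u/M_u\ge T^{-4}\lambda_w/M_w\quad\text{for every decision node }w\succ u, \tag{4.1}
$$

and *minor* otherwise. We assign these labels using the empirical law of the first $\lceil\sqrt N\rceil$ observations. Everything else uses all $N$ observations.

Put $F_v=\sqrt N\,\widehat M_v$ and $\sigma_u=\widehat M_u/\widehat\ell_u^{1/2}$. The standardized gap at $u$ is

$$
g_u=(F_{a(u)}-F_{b(u)})/\sigma_u .
$$

Next we measure how securely a node $v$ is reached. Replace $F_v$ by a number $f$ and redo the induction above $v$. For each decision node $w\succ v$, let $\operatorname{mar}_w(f)$ be the resulting value of the child leading to $v$ minus that of the other child. Define

$$
H_v(f)=\min\Big\{1,\ \min_{w\succ v}\frac{\operatorname{mar}_w(f)_+}{\eta\sigma_w}\Big\},
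$$

which is nondecreasing in $f$. For a decision node $u$, let

$$
\widetilde I_u=1\{H_u(F_{a(u)})>0\},\qquad \Pi_u=H_u(F_{a(u)})\,1\{u\text{ major}\}.
$$

Thus $\widetilde I_u$ indicates that $u$ would be reached even if the option $b(u)$ were removed. Our correction is

$$
\widehat B=2\sum_u\widehat\ell_u^{1/2}\big\{(\widetilde I_u-\Pi_u)k_1(g_u)+\Pi_uk_2(g_u)\big\}, \tag{4.2}
$$

with $\widehat B=0$ if a required ratio is undefined. Given the cell frequencies, it takes $O(T4^T)$ arithmetic operations and kernel evaluations. The regimes need not be enumerated.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $T\ge2$,*

$$
\limsup_{N\to\infty}\ \sup_{p:\ \min_sp(s)\ge\varepsilon}N\,\mathbb E\Big[\big(\widehat p(A_{\widehat\delta})-N^{-1/2}\widehat B-p(A_{\widehat\delta})\big)^2\Big]\le C\sqrt T .
$$

### 4.3 The Interval

Let $N_z$ and $\widehat B_z$ be the sample size and the correction for instrument value $z$. Set

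$$
\widetilde L=\max_z\big\{\widehat p_z(A_{\widehat\delta})-1\{z=\widehat z\}N_z^{-1/2}\widehat B_z\big\},\qquad \widetilde U=\min_z\{1-\widehat p_z(\bar A_{\widehat\delta})\}.
$$

**Theorem 4.2.** *Suppose Assumption 2.1 holds. There are constants $C_1,C_2$ depending only on $(\alpha,Q)$ such that, for every $T\ge2$, the CI*

$$
\big[\widetilde L-C_1T^{1/4}n^{-1/2},\ \ \widetilde U+C_1n^{-1/2}\big]
$$

*is valid and has $\mathcal R\le C_2T^{1/4}$.*

## 5 Lower Bounds on Length

### 5.1 Arbitrary Valid Intervals

**Theorem 5.1.** *Suppose Assumption 2.1 holds. There are absolute constants $c>0$ and $T_0$ such that every valid CI has $\mathcal R\ge cT^{1/4}$ whenever $T\ge T_0$.*

Together with Theorem 4.2, this gives the exact order $T^{1/4}\asymp(\log\log K)^{1/4}$ for fixed $Q$.

### 5.2 Conditional, Projection and Hybrid Intervals

We recall the lower endpoints in Section 6 of HM, multiplied by $\sqrt n$. Let $t=\sqrt n\,\widehat p_{\widehat z}(A_{\widehat\delta})$, and let $\widehat\varsigma^2$ be the usual variance estimate for this component.

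The projection endpoint is $t-\widehat c\,\widehat\varsigma$. Here $\widehat c$ is a quantile, of level above $1/2$, of the largest studentized error over all components in the normal approximation.

For the other two endpoints, move $\widehat p$ along its estimated regression on the selected component. Let $[\mathcal V^-,\mathcal V^+]$ be the range of $t$ over which that component remains the largest. The conditional endpoint is the $\mu$ at which the distribution function of $\mathcal N(\mu,\widehat\varsigma^2)$ truncated to this range, evaluated at $t$, equals a prescribed level above $1/2$. The hybrid endpoint has the same form with $\mathcal V^+$ replaced by $\min\{\mathcal V^+,\mu+\widehat c\,\widehat\varsigma\}$.

**Proposition 5.1.** *Suppose Assumption 2.1 holds, and fix $Q$ and the levels above. There is $c>0$ such that, for all sufficiently large $T$, each of the three HM intervals has $\mathcal R\ge c\,2^{T/2}$.*

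The conditional CI meets a stronger coverage requirement than ours. For the projection and hybrid CIs the requirement is the same.

### 5.3 Trajectory-Wise Bounds

Now replace $L$ by $L^\#$, both in the maximin rule and in Definition 2.1. A binary instrument in every period corresponds to $Q=2^T$.

**Theorem 5.2.** *Suppose Assumption 2.1 holds with $Q=2^T$. There are constants $c,C>0$ depending only on $\alpha$ such that, for all sufficiently large $T$:*

1. *every valid CI for $[L^\#(\widehat\delta),U(\widehat\delta)]$ has $\mathcal R\ge c\,2^T\sqrt T$;*
2. *the HM projection CI with tail levels $\alpha/2$ is valid and has $\mathcal R\le C\,2^T\sqrt T$.*

The proof of part 1 uses only the lower endpoint, so it applies with any upper bound on welfare. It also applies when the regime that never treats is chosen in advance. The exponential cost here is therefore present even without selection.

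## A Technical Appendix

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Proof of Lemma 4.1:** Let $\kappa_2$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Then $k_2(x)=r^{1/2}\kappa_2(r^{1/2}x)$ has the stated properties, by scaling and Fourier inversion.

For $k_1$, consider on $\operatorname{Re}s\ge0$ the function

$$
\Theta(s)=1-\exp\{-s^{-4/5}(1+s)^{-2}\},\qquad\Theta(0)=1 .
$$

We have $|\arg s^{-4/5}|\le2\pi/5$, and $s^{-4/5}\{(1+s)^{-2}-1\}$ is bounded. Hence

$$
|1-\Theta(s)|\le C\exp(-c|s|^{-4/5}).
$$

It follows that $\omega\mapsto\Theta(i\omega)$ is smooth, including at zero. This function and all its derivatives are $O(|\omega|^{-14/5})$ at infinity. Its inverse Fourier transform $\kappa_1$ is therefore continuously differentiable, and $\kappa_1,\kappa_1'$ decay faster than any power. It is real by conjugate symmetry. Since $\Theta$ is analytic and $O((1+|s|)^{-14/5})$ in the right half-plane, the Paley–Wiener theorem gives $\kappa_1=0$ on $(-\infty,0]$.

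Put $k_1(x)=r^{7/4}\kappa_1(r^{7/4}x)$. The norm bounds follow by scaling. Finally,

$$
\|k_1*\phi-\phi\|_\infty\le\int|1-\Theta(i\omega r^{-7/4})|e^{-\omega^2/2}\,d\omega\le Ce^{-cr},
$$

because $|\omega r^{-7/4}|^{-4/5}\ge r$ when $|\omega|\le\sqrt r$. $\blacksquare$

### A.1 The Normal Model

We first prove Theorem 4.1 in its limit experiment. Fix $p$ with positive entries. Fix labels such that $\lambda_{b(u)}\le\lambda_{a(u)}$, major nodes satisfy (4.1), and each minor node satisfies the reverse weak inequality for some $w\succ u$.

Attach a number $h_v\in[0,\infty]$ to every outcome node. We require that each decision node $u$ has a child with $h_v=0$, and that $M_v=M_u$ for each child with $h_v<\infty$. Let $G_s\sim\mathcal N(0,p(s))$ be independent, and let $G_v$ be their sum over the leaves under $v$. At leaves $s$, outcome nodes $v$ and decision nodes $u$, define

$$
F_s=G_s,\qquad F_v=\sum_{v'\text{ child of }v}F_{v'}-h_v,\qquad F_u=\max\{F_{a(u)},F_{b(u)}\}. \tag{A.1}
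$$

Put $\sigma_u=M_u/\sqrt{\ell_u}$, and define $g_u,H_v,\widetilde I_u,\Pi_u$ as in Section 4.2. Let $B$ be (4.2) with $\ell_u$ in place of $\widehat\ell_u$.

Call a decision node *contested* if its two children and all outcome nodes above it have finite $h$. Only contested nodes contribute to $B$. Let $I_v$ indicate that the selected regime reaches $v$, let $\operatorname{rej}(u)$ be the child rejected at $u$, and let $E_u=\{I_{b(u)}=1\}$.

For a node $v$ with finite $F_v$, put $x_v=G_v/\sqrt{\lambda_v}$. Let $\mathcal F_v$ be generated by the leaves outside $v$ and the residuals $G_s-p(s)G_v/\lambda_v$ of the leaves under $v$. Then $x_v$ is standard normal and independent of $\mathcal F_v$. By induction, adding $tp(s)$ to every leaf under $v$ raises each finite $F_{v'}$ at or below $v$ by $tM_{v'}$. This gives the following property.

> **(Shift)** Given $\mathcal F_v$, the value $F_v$ is affine in $x_v$ with slope $M_v/\sqrt{\lambda_v}$, and no gap at or below $v$ depends on $x_v$.

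In particular, at a contested node $g_u=t-x_{b(u)}$ with $t$ measurable with respect to $\mathcal F_{b(u)}$. Ties have probability zero, and $\Pi_u\le\widetilde I_u\le I_u$.

Set $\tau=T^{-11}$ and $\Lambda=\exp(2+2\sqrt{22\log T})$. Then $\log T\le C\Lambda$ and $\Lambda^5\le CT^{1/8}$. For an event $E$, write $\langle E\rangle=1_E+\tau$.

**Lemma A.1.** *The following hold almost surely, with $u,w$ ranging over decision nodes.*

1. $\sum_u\lambda_u\le T$, $\ \sum_uI_u\ell_u\le\sum_uI_u\lambda_{\operatorname{rej}(u)}\le1$, $\ \sum_uI_{b(u)}\lambda_u\le2$, *and* $\ \sum_{u\prec w}I_u\ell_u\le I_w\lambda_w$.
2. $\sum_{u\text{ minor}}I_u\ell_u\le T^{-2}$.
3. $\sum_{u\prec w,\ u\text{ major}}M_u\le T^5M_w$ *and* $\sum_{u\prec w,\ u\text{ major}}I_{b(u)}M_u\le C\Lambda I_wM_w$.

**Proof:** Every leaf has $T$ decision nodes above it, and the subtrees rejected at reached nodes are disjoint. Also $\lambda_u\le2\lambda_{a(u)}$. These facts give part 1.

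By induction, pairwise incomparable reached nodes below $w$ have total $M$ at most $M_w$. Summing over periods gives $\sum_{u\prec w}I_uM_u\le TM_w$. The sum in part 2 is therefore at most

$$
T^{-4}\sum_w\frac{\lambda_w}{M_w}\sum_{u\prec w}I_uM_u\le T^{-2}.
$$

The first bound in part 3 follows from (4.1) and $\sum_{u\prec w}\ell_u\le T\lambda_w$. For the second, consider the reached nodes $b(u)$ with $u\preceq w$. Place such a node in group $j$ if it is the $j$th node of this form on its path from $w$. The parents of the members of a group are pairwise incomparable, and for $j\ge2$ they lie below members of group $j-1$. Since $\ell_u\le\lambda_u/2$, group $j$ has total $\lambda$ at most $2^{-j}\lambda_w$. By (4.1), its major parents have total $M$ at most $\min\{1,T^42^{-j}\}M_w$. Summing over $j$ gives $CM_w\log T$. All groups are empty if $I_w=0$. $\blacksquare$

In the next lemma, half-lines include $\emptyset$ and $\mathbb R$.

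**Lemma A.2.** *If $x$ is within distance one of a half-line $\mathcal H$, then $\phi(x)\le\Lambda\int_{\mathcal H}\phi+\tau$. Consequently, suppose that $\Psi\ge0$ and $\int\Psi\,dx_v\le\bar\Psi$, where $\bar\Psi$ is $\mathcal F_v$-measurable. If the sections of an event $E$ in $x_v$ are half-lines, then*

$$
\mathbb E[\Psi\langle E\rangle]\le\Lambda\,\mathbb E[\bar\Psi\langle E\rangle].
$$

**Proof:** If $\phi(x)>\tau$, then $|x|\le\sqrt{22\log T}$. The half-line contains a unit interval whose points are within distance two of $x$. On that interval $\phi\ge\phi(x)e^{-2|x|-2}\ge\phi(x)/\Lambda$. This proves the first claim, which in turn gives

$$
\mathbb E[\Psi\langle E\rangle\mid\mathcal F_v]\le\bar\Psi\{\Lambda\mathbb P(E\mid\mathcal F_v)+2\tau\}.
$$

Since $\Lambda\ge2$, the second claim follows. $\blacksquare$

We refer to the second claim as *integrating out* $x_v$.

**Proposition A.1.** *In the normal model, $\mathbb E(\sum_sI_sG_s-B)^2\le C\sqrt T$, where the sum is over leaves.*

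**Proof:**

**Step 1: decomposition.** Every leaf is either reached or lies in exactly one subtree rejected at a reached node. Hence

$$
\sum_sI_sG_s=G_{\rm root}-\sum_uI_uG_{\operatorname{rej}(u)} .
$$

The first term has variance at most one. At a reached node that is not contested, the rejected child has $h=\infty$, and its leaves affect none of the indicators $I$. The sum of these terms also has second moment at most one. From now on $u,u',w$ range over contested nodes.

Define

$$
\zeta_u=G_{a(u)}1\{g_u<0\}-G_{b(u)}1\{g_u>0\},
$$

$$
\xi_u=\sqrt{\ell_u}\,\big\{\widetilde I_u\,x_{b(u)}1\{g_u>0\}+(\widetilde I_u-\Pi_u)k_1(g_u)+\Pi_uk_2(g_u)\big\}.
$$

Since $I_u=\widetilde I_u$ when $g_u>0$,

$$
\sum_uI_uG_{\operatorname{rej}(u)}+B=\sum_uI_u\zeta_u+2\sum_u\xi_u .
$$

We bound the second moments of the two sums on the right.

**Step 2: the terms $I_u\zeta_u$ are orthogonal.** Let $f_v$ be the density of $F_v$ for a child $v$ of $u$. By (Shift) and (3.1), $\mathbb E[G_v1\{F_v<y\}]=-M_uf_v(y)$. The two children are independent. For bounded $\varphi$, both parts of $\mathbb E[\zeta_u\varphi(F_u)]$ therefore equal $-M_u\int f_{a(u)}f_{b(u)}\varphi$, and they cancel. Thus $\mathbb E[\zeta_u\mid F_u]=0$.

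If $u'\ne u$ is not below $u$, then $I_uI_{u'}\zeta_{u'}$ depends on the leaves under $u$ only through $F_u$. When $u'\succ u$, this holds because $I_u=1$ forces the child of $u'$ not containing $u$ to be the rejected one. Orthogonality follows. Using $x^2\le\sqrt T+x^6/T$ and Lemma A.1,

$$
\mathbb E\Big(\sum_uI_u\zeta_u\Big)^2=\sum_u\mathbb E[I_uG_{\operatorname{rej}(u)}^2]\le\sqrt T+\frac{15}T\sum_u\lambda_u\le\sqrt T+15 .
$$

**Step 3: the diagonal terms $\mathbb E\xi_u^2$.** The kernel $k_1$ contributes at $u$ only on the event $\Omega_u=\{g_u>0,\ \Pi_u<\widetilde I_u\}$. We claim that

$$
\sum_u\ell_u\mathbb P(\Omega_u)\le C\Lambda\eta. \tag{A.2}
$$

On $\Omega_u$ the node $u$ is reached, so minor nodes contribute at most $T^{-2}\le C\eta$. If $u$ is major, then $\Omega_u$ also implies $|g_w|<\eta$ for some $w\succ u$. By Lemma A.1,

$$
\sum_{u\text{ major}}\ell_u1_{\Omega_u}\le\sum_w\lambda_wI_w1\{|g_w|<\eta\}.
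$$

Given $\mathcal F_{b(w)}$, the event $\{I_w=1,|g_w|<\eta\}$ confines $x_{b(w)}$ to an interval of length $2\eta$. From any point of this event, raising $x_{b(w)}$ by $\eta$ leads into the half-line $E_w$. By the first claim of Lemma A.2, the event has probability at most $2\eta\{\Lambda\mathbb P(E_w)+\tau\}$. Part 1 of Lemma A.1 now gives (A.2).

Since $\widetilde I_u$ and $\Pi_u$ are $\mathcal F_{b(u)}$-measurable and at most $I_u$, integration over $x_{b(u)}$ yields

$$
\mathbb E\xi_u^2\le3\ell_u\big\{(1+\|k_2\|_2^2)\,\mathbb EI_u+\Lambda\|k_1\|_2^2\,\mathbb E\langle\Omega_u\rangle\big\}.
$$

As $r^{7/4}\eta=r^{3/8}$, we obtain $\sum_u\mathbb E\xi_u^2\le C\sqrt r+C\Lambda^2r^{3/8}$.

**Step 4: preparation for the cross terms.** A superscript $[u]$ means that a quantity is recomputed with $F_u$ replaced by $F_{a(u)}$, holding the variables $x_v$ fixed. This changes nothing unless $g_u<0$.

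By (3.1) and Lemma 4.1,

$$
|\mathbb E[\xi_u\mid\mathcal F_{b(u)}]|\le Ce^{-cr}. \tag{A.3}
$$

The same holds for $\xi_u^{[u']}$ when $u$ and $u'$ are incomparable. Every $\xi$, recomputed or not, has first absolute moment at most $Cr^{7/4}$. There are fewer than $16^T$ pairs of nodes. For large $C_0$, all terms discarded below by means of (A.3) therefore sum to at most $C$.

Put $\rho_u=\sigma_u|g_u|$ and $\omega_u=\sqrt{\ell_u}\,|k_2(g_u)|$. Then $|\xi_u|=\Pi_u\omega_u$ on $\{g_u<0\}$, and Lemma 4.1 gives

$$
\omega_u\rho_u\le CM_u,\qquad\int\omega_u\rho_u\,dx_{b(u)}\le CM_ur^{-1/2}. \tag{A.4}
$$

**Step 5: nested pairs $u\prec w$.** The variable $\widetilde I_u\xi_w^{[u]}$ is $\mathcal F_{b(u)}$-measurable. Indeed, it could depend on $x_{b(u)}$ only through the term $x_{b(w)}1\{g_w^{[u]}>0\}$ with $u\prec b(w)$, and that term vanishes when $\widetilde I_u=1$. Since $\xi_u=\widetilde I_u\xi_u$, (A.3) lets us replace $\mathbb E[\xi_u\xi_w]$ by $\mathbb E[\xi_u(\xi_w-\xi_w^{[u]})]$.

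This integrand vanishes unless $g_u<0$ and $\Pi_u>0$. In that case $u$ is major and $E_u$ occurs. The replacement then lowers every value from $u$ to the root by $\rho_u$, without changing a decision above $u$. Define $g'=g_w-\rho_u/\sigma_w$ if $u\prec a(w)$, and $g'=g_w+\rho_u/\sigma_w$ if $u\prec b(w)$. Where the integrand is nonzero, $g_w^{[u]}=g'$ has the sign of $g_w$, and $\widetilde I_w$ is unchanged. Consequently,

$$
|\xi_u(\xi_w-\xi_w^{[u]})|\le\sqrt{\ell_w}\,\omega_u\,(\Delta_1+\Delta_21_{\Omega_w}+\Delta_3)\,1_{E_u},
$$

where

$$
\Delta_1=|k_2(g_w)-k_2(g')|,\qquad\Delta_2=|k_1(g_w)-k_1(g')|,
$$

$$
\Delta_3=\{H_w(F_{a(w)})-H_w(F_{a(w)}-\rho_u)\}\,|k_2(g')-k_1(g')| .
$$

The terms $\Delta_2$ and $\Delta_3$ are present only when $u\prec a(w)$.

By (Shift), $\rho_u$ and $\omega_u$ do not vary with $x_{a(w)}$ or $x_{b(w)}$. The event $E_u$ has half-line sections in each of $x_{a(w)}$, $x_{b(w)}$ and $x_{b(u)}$. When $u\prec a(w)$, the event $E_u\cap\Omega_w$ has half-line sections in $x_{b(w)}$. We use the inequalities

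$$
\int|k(x)-k(x-t)|\,dx\le|t|\,\|k'\|_1,\qquad\int\{H_w(f)-H_w(f-\rho)\}\,df\le\rho .
$$

For $\Delta_1$, integrate out $x_{b(w)}$ and then $x_{b(u)}$. For $\Delta_2$, integrate out $x_{b(w)}$ and use the first bound in (A.4). For $\Delta_3$, integrate out $x_{b(w)}$, then $x_{a(w)}$, then $x_{b(u)}$. The expectation is at most

$$
C\frac{M_u}{M_w}\Big\{\Lambda^2\ell_w\,\mathbb E\langle E_u\rangle+\Lambda r^{7/4}\ell_w\,\mathbb E\langle E_u\cap\Omega_w\rangle+\Lambda^3r^{-1/2}\sqrt{\ell_w\lambda_w}\,\mathbb E\langle E_u\rangle\Big\}.
$$

For any event $E$, part 3 of Lemma A.1 gives

$$
\sum_{u\prec w,\ u\text{ major}}\frac{M_u}{M_w}\langle E_u\cap E\rangle\le C\Lambda I_w1_E+T^{-6}.
$$

Now sum over $w$. For the three terms use, respectively, $\sum_wI_w\ell_w\le1$, the bound (A.2), and the Cauchy–Schwarz bound $\sum_wI_w\sqrt{\ell_w\lambda_w}\le\sqrt T$. Nested pairs contribute at most $C(\Lambda^3+\Lambda^3r^{3/8}+\Lambda^4)$.

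**Step 6: incomparable pairs $u,u'$.** The variable $\xi_u^{[u']}$ is $\mathcal F_{b(u')}$-measurable, and symmetrically. Three applications of (A.3) let us replace $\mathbb E[\xi_u\xi_{u'}]$ by

$$
\mathbb E\big[(\xi_u-\xi_u^{[u']})(\xi_{u'}-\xi_{u'}^{[u]})\big].
$$

The integrand vanishes unless both gaps are negative and both nodes are major. Its absolute value is then

$$
\omega_u\omega_{u'}\,|\Pi_u-\Pi_u^{[u']}|\,|\Pi_{u'}-\Pi_{u'}^{[u]}|. \tag{A.5}
$$

Let $v$ be the lowest common ancestor of $u$ and $u'$. Suppose first that $v$ is a decision node. After both replacements, one side, say that of $u$, has a nonpositive margin at $v$. Restoring $F_{u'}$ cannot increase this margin. Thus $\Pi_u=\Pi_u^{[u']}=0$, and (A.5) vanishes.

Suppose next that $v$ is an outcome node. Then $\Pi_u\ge\Pi_u^{[u']}$ and $\Pi_{u'}\ge\Pi_{u'}^{[u]}$. So (A.5) vanishes unless $\Pi_u,\Pi_{u'}>0$, in which case $E_u\cap E_{u'}$ occurs. The two replacements then lower $F_v$ by $\rho_u$ and $\rho_{u'}$, and each affects the other's weight only through $H_v$. With $f=F_v-\rho_u-\rho_{u'}$, (A.5) is at most

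$$
\begin{aligned}
&\omega_u\omega_{u'}\{H_v(f+\rho_u)-H_v(f)\}\{H_v(f+\rho_{u'})-H_v(f)\}\\
&\qquad\le\omega_u\rho_u\,\omega_{u'}\rho_{u'}\int_0^1\{H_v'(f+t\rho_u)^2+H_v'(f+t\rho_{u'})^2\}\,dt .
\end{aligned}
$$

When $v$ is reached and $y\ge0$,

$$
H_v(F_v-y)=\min\Big\{1,\ \min_{w\succ v}(|g_w|-y/\sigma_w)_+/\eta\Big\}.
$$

Hence, for almost every $y\ge0$,

$$
H_v'(F_v-y)^2\le\sum_{w\succ v}(\eta\sigma_w)^{-2}\,1\{0<|g_w|-y/\sigma_w<\eta\}.
$$

The values of $y$ that we need are functions of $t,\rho_u,\rho_{u'}$, so they do not vary with $x_{b(w)}$. The integral of the $w$th term over $x_{b(w)}$ is therefore at most $2\ell_w/(\eta M_w^2)$.

Because $v$ is an outcome node, $E_u\cap E_{u'}$ has half-line sections in each of $x_{b(w)}$, $x_{b(u)}$ and $x_{b(u')}$. Integrate these out in that order, using (A.4). Incomparable pairs contribute at most

$$
\frac{C\Lambda^3}{r\eta}\sum_w\frac{\ell_w}{M_w^2}\sum_{\substack{u,u'\prec w\\ \text{major}}}M_uM_{u'}\,\mathbb E\langle E_u\cap E_{u'}\rangle
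\le\frac{C\Lambda^5}{r\eta}\sum_w\ell_w(\mathbb EI_w+T^{-1})\le C\Lambda^5r^{3/8},
$$

by Lemma A.1.

Steps 3–6 give $\mathbb E(\sum_u\xi_u)^2\le C\sqrt r+C\Lambda^5r^{3/8}\le C\sqrt T$. Together with Steps 1 and 2, this proves the proposition. $\blacksquare$

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 4.1:** Take a sequence $p^{(N)}$ along which the limit superior is attained. Passing to a subsequence, assume that $p^{(N)}\to p$ and that

$$
\sqrt N(M_u^{(N)}-M_v^{(N)})\to h_v\in[0,\infty]
$$

for every child $v$ of every decision node $u$. These limits satisfy the requirements of Section A.1.

The labels take finitely many values, so we may assume that their law converges. They use $o(N)$ observations and are thus asymptotically independent of $\sqrt N(\widehat p-p^{(N)})$. By consistency, they satisfy the weak inequalities of Section A.1 with probability tending to one.

The vector $\sqrt N(\widehat p-p^{(N)})$ converges in law to $(G_s-p(s)\bar G)_s$, where $\bar G\sim\mathcal N(0,1)$ is the sum of $G_s$ over all $4^T$ trajectories. Center the sample values at each decision node $u$ and its two children by $\sqrt N M_u^{(N)}$. The limiting recursion is (A.1) with leaf values $G_s-p(s)\bar G$. By the argument for (Shift), subtracting $p(s)\bar G$ changes none of the gaps or margins entering (4.2).

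All finite limiting gaps and margins have continuous laws, and the kernels vanish at infinity. The continuous mapping theorem gives

$$
\sqrt N(\widehat p-p^{(N)})(A_{\widehat\delta})-\widehat B\ \xrightarrow{d}\ \sum_sI_sG_s-B-M_{\rm root}\bar G .
$$

For fixed $T$, $\widehat B$ is bounded and $\sqrt N(\widehat p-p^{(N)})$ has bounded fourth moments. Second moments therefore converge. Apply Proposition A.1 conditionally on the labels, and use $M_{\rm root}\le1$. $\blacksquare$

**Proof of Theorem 4.2:** Condition on the instruments. Outside an event of exponentially small probability, every $N_z\ge n/(4Q)$. That event is negligible because the estimators are bounded for fixed $T$.

For $z'\ne z$, the estimator $\widehat p_{z'}$ is independent of $\widehat\delta_z$. Its errors on $A_{\widehat\delta_z}$ and $\bar A_{\widehat\delta_z}$ have mean square at most $1/(4N_{z'})$.

For $z'=z$, Theorem 4.1 bounds the corrected error on $A_{\widehat\delta_z}$. In the limit used in its proof, selection is independent of the variables $G_s$ with $y_T=0$. The scaled error on $\bar A_{\widehat\delta_z}$ converges to $\sum_{s\in\bar A_{\widehat\delta_z}}\{G_s-p(s)\bar G\}$, whose second moment is at most four.

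Bounding maxima of squared errors by sums over the $Q^2$ pairs $(z,z')$ gives, uniformly over $\mathcal P$ as $n\to\infty$,

$$
n\,\mathbb E(\widetilde L-L(\widehat\delta))^2\le CQ^3\sqrt T+o(1),\qquad n\,\mathbb E(\widetilde U-U(\widehat\delta))^2\le CQ^3+o(1).
$$

Validity follows from Chebyshev's inequality, and the bound on $\mathcal R$ from Jensen's inequality. $\blacksquare$

### A.3 Proofs of the Lower Bounds

All three proofs use one family of distributions. Let $Z$ be uniform, and let the counterfactual outcomes be independent fair coins. Treatments are drawn independently of these outcomes. With probability $1/2$ they are all fair coins. Otherwise $D_1=\dots=D_{T-1}=0$ and $D_T$ is a fair coin. Call the resulting trajectory law $p^0$. Its entries are at least $4^{-T}/2$.

For $y\in\{0,1\}^{T-1}$, let $s_y^+$ and $s_y^-$ be the trajectories with no treatment before period $T$, interim outcomes $y$, final outcome one, and $d_T=1$ or $d_T=0$ respectively. Each has probability $q=1/(8m)+1/(8m^2)$, so $1/8<mq\le1/4$. The maximizers of $p^0(A_\delta)$ are exactly the regimes that give no treatment before period $T$. Call them *terminal*, and index them by signs $e\in\{\pm1\}^m$.

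Put $\gamma=\sqrt{qQ/2}$, and define $p^\theta$ by changing $p^0$ only in the cells

$$
p^\theta(s_y^\pm)=q\pm\gamma\theta_y/\sqrt n .
$$

Use $p^0$ instead if $\|\theta\|>\log n$. This perturbation arises by changing the last treatment of individuals who succeed under both last treatments. It thus preserves Assumption 2.1 for large $n$.

In a stratum with law $p^\theta$, the statistics

$$
X_y=\sqrt n\,\{\widehat p(s_y^+)-\widehat p(s_y^-)\}/(2\gamma)
$$

converge to independent $\mathcal N(\theta_y,1)$ variables. When several strata are perturbed, we stack their vectors $\theta$ and $X$. Let $V$ be the limit in law of $\sqrt n\{L(\widehat\delta)-mq\}$, or of the same expression with $L^\#$.

**Lemma A.3.** *Suppose that two priors on $\theta$ give limiting marginal laws of $X$ within total variation distance $1/16$. Suppose also that $V<v_0$ with probability at least $15/16$ under one prior, and $V>v_1$ with probability at least $15/16$ under the other. Then every valid CI has $\mathcal R\ge(v_1-v_0)/4$.*

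**Proof:** Under $\theta=0$, a Taylor expansion shows that the likelihood ratio is $\exp(\theta'X-\|\theta\|^2/2)+o_p(1)$, uniformly on compact sets of $\theta$. The two mixture likelihood ratios have mean one and converge jointly in law to limits with mean one. They are therefore uniformly integrable, and the total variation distance between the two mixtures converges to its value in the normal model.

Under the first mixture, validity gives $\sqrt n(\widehat l-mq)<v_0$ with probability at least $1-\alpha-1/16-o(1)$. Under the second, this event occurs together with a scaled lower bound above $v_1$ with probability at least $1-\alpha-3/16-o(1)$. This probability eventually exceeds $1/4$. $\blacksquare$

**Proof of Theorem 5.1:** Take $p_1=p^\theta$. In any other strata let all treatments be fair coins, so that $p_z(A_\delta)=1/(4m)<mq$. With probability tending to one, $\widehat z=1$ and $\widehat\delta$ is the terminal regime with $e_y=\operatorname{sgn}X_y$. Thus

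$$
V=\gamma\sum_y\theta_y\operatorname{sgn}X_y .
$$

Let $J=\lfloor\sqrt{\log m}\rfloor$ and $\epsilon=c_1/\sqrt{mJ}$, and define

$$
\psi(t)=\sum_{j=1}^J\{e^{j^2/4}\cos(jt)-e^{-j^2/4}\}.
$$

Draw the $\theta_y$ independently, from the density $\phi$ under one prior and from $(1+\epsilon\psi)\phi$ under the other. The latter is a density for small $c_1$, since $\int\psi\phi=0$ and $|\psi|\le2Jm^{1/4}$ gives $|\epsilon\psi|\le1$.

Under the first prior, $X_y\sim\mathcal N(0,2)$ and $\theta_y\mid X_y\sim\mathcal N(X_y/2,1/2)$. The ratio of the marginal densities of $X_y$ is therefore $1+\epsilon\bar\psi$, where

$$
\bar\psi(x)=\sum_{j=1}^J\{\cos(jx/2)-e^{-j^2/4}\},\qquad\mathbb E\bar\psi(X_y)^2\le\sum_{j,k=1}^Je^{-(j-k)^2/4}\le4J .
$$

The $\chi^2$ divergence between the product laws is at most $e^{4c_1^2}-1$. For small $c_1$, their total variation distance is at most $1/16$.

For a prior with marginal density $f$, (3.1) gives $\mathbb E[\theta_y\operatorname{sgn}X_y]=\mathbb E|X_y|-2f(0)$. Since $\bar\psi(0)\ge J-2$, the two values of this expectation differ by at least

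$$
\epsilon\{(J-2)/\sqrt\pi-\sqrt{8J}\}\ge c\,\epsilon J
$$

for large $J$. The means of $V$ thus differ by at least $c\gamma\sqrt{mJ}$, while its standard deviations are at most $\gamma\sqrt{2m}$. For large $T$, Chebyshev's inequality and Lemma A.3 give $\mathcal R\ge c\gamma\sqrt{mJ}\ge cT^{1/4}$. $\blacksquare$

**Proof of Proposition 5.1:** Constants here may depend on $Q$. Use the distributions of the preceding proof with every $\theta_y=2$, and let $n\to\infty$. Put $\Gamma=2\phi(0)\gamma m\asymp\sqrt m$.

For the terminal regime $e$, the error $\sqrt n(\widehat p_1-p_1)(A_\delta)$ has limit

$$
R+\gamma\sum_ye_y(X_y-2),
$$

where $R$ is centered, has bounded variance and does not depend on $e$. This error has variance $\varsigma^2=Qmq(1-mq)\asymp1$.

At $e_y=\operatorname{sgn}X_y$, the error has mean $2\phi(2)\gamma m<\Gamma/7$ and bounded variance. Hence, with limiting probability $1-O(1/m)$,

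$$
\sqrt n\,L(\widehat\delta)\ge t-\Gamma/4. \tag{A.6}
$$

The maximum of the error over $e$ has mean $\Gamma$ and bounded variance. So $\widehat c\,\widehat\varsigma\ge\Gamma-C$ with probability tending to one. With (A.6), this proves the claim for projection.

Moving in the regression direction raises the cells of $A_{\widehat\delta}$ in stratum 1 proportionally, lowers the other cells of that stratum, and leaves other strata fixed. Therefore $\mathcal V^+=\infty$. In the limit, each last-period gap $2\gamma|X_y|$ changes at rate at least $1/m$ per unit of $t$, so

$$
t-\mathcal V^-\le2\gamma m\min_y|X_y| .
$$

For any fixed $c_1\in(0,1)$, the event $\min_y|X_y|\le c_1/m$ has probability bounded away from zero uniformly in $m$. Consider $\mu=t-\Gamma/2$ on this event. For large $T$, the upper truncation point of either procedure is at least $t+\varsigma$.

Put $k=\Gamma/(2\varsigma)$ and $d=2\gamma c_1/\varsigma$. Then $kd\le Cc_1$, and $k\ge1$ for large $T$. With $\Phi$ the standard normal distribution function, the truncated distribution function at $t$ is at most

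$$
\frac{\Phi(k)-\Phi(k-d)}{\Phi(k+1)-\Phi(k)}\le Ckd\,e^{kd}<\frac12
$$

for small $c_1$. Both truncated distribution functions decrease in $\mu$, so both endpoints lie below $t-\Gamma/2$. By (A.6), the scaled excess length is at least $\Gamma/4$ with probability bounded away from zero. $\blacksquare$

**Proof of Theorem 5.2:** For part 1, give each stratum $z$ its own perturbation $(\theta_{yz})_y$. The selected regime is terminal with probability tending to one. For every terminal regime,

$$
\sqrt n\{L^\#(\delta)-mq\}=\gamma\sum_y\max_ze_y\theta_{yz}. \tag{A.7}
$$

Let $J=\lfloor T/6\rfloor$. Lagrange interpolation gives weights $w_j$ such that $f(2J)=\sum_{j=1}^Jw_jf(j)$ for all polynomials $f$ of degree less than $J$. They satisfy

$$
|w_j|\le\binom{2J-1}{J-1}\binom{J-1}{j-1},\qquad\sum_j|w_j|\le8^J .
$$

Consider the signed measure with mass one at $2J$ and mass $-w_j$ at $j$. Its negative and positive parts have equal mass, at most $8^J$. Normalize them to probability measures, multiply their support points by $\bar\theta/J$ with $\bar\theta=c_1\sqrt J$, and symmetrize about zero. Call the results $\nu_0$ and $\nu_1$.

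These measures have the same moments of every order below $J$. The measure $\nu_0$ is supported in $[-\bar\theta,\bar\theta]$. The measure $\nu_1$ is supported in $[-2\bar\theta,2\bar\theta]$ and gives mass at least $2^{-T/2-1}$ to each endpoint. Expanding in Hermite polynomials and applying the Cauchy–Schwarz inequality,

$$
\|\nu_1*\phi-\nu_0*\phi\|_1^2\le4\sum_{j\ge J}\frac{(2\bar\theta)^{2j}}{j!}\le4\sum_{j\ge J}(4ec_1^2)^j\le64^{-T}
$$

for small $c_1$ and large $T$.

Draw the $mQ\le4^T$ coordinates independently from $\nu_0$ or from $\nu_1$. The two marginal laws of $X$ are within total variation distance $2^{-T}$. Under $\nu_0$, (A.7) is at most $\gamma m\bar\theta$ for every $e$. Under $\nu_1$, it equals $2\gamma m\bar\theta$ for every $e$, except with probability at most $2m\exp(-2^{T/2-1})$. Lemma A.3 gives

$$
\mathcal R\ge c\gamma m\bar\theta\ge c\sqrt{mQT}\ge c\,2^T\sqrt T .
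$$

For part 2, $L^\#(\delta)$ is the maximum of the linear components $\sum_{s\in A_\delta}p_{z_s}(s)$ over choices $(z_s)$. Across all regimes there are $KQ^m$ such components, and $\log(KQ^m)\le CmT$. Each has asymptotic variance at most $2QL^\#(\delta)\le2Q$. The upper bound has $KQ$ components, with variances also at most $2Q$.

For fixed $T$, the component estimators are uniformly asymptotically normal. Their covariance matrix is bounded and uniformly consistently estimated, and their variances are bounded away from zero. Under these conditions the projection CI is valid for any selection rule (HM, Theorem 6.2).

At each endpoint, its scaled excess length is at most the largest scaled component error plus the critical value times the largest estimated standard deviation. The Gaussian union bound makes the critical value at most $C\sqrt{mT}$, with $C$ depending on $\alpha$. It also makes the limiting expected largest error at most $C\sqrt{QmT}$. Hence $\mathcal R\le C\sqrt{QmT}\le C\,2^T\sqrt T$. $\blacksquare$
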